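# How Much Can Model-Free Fine-Tuning Improve a Model-Based Controller? A Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far data can improve the controller obtained from an approximate linear model when the true dynamics contain an unknown nonlinear term. The setting is linear state feedback with a quadratic cost, a Gaussian initial state and no process noise. The modeling error depends on the state, has size $\ell$ in $C^{1,\alpha}$, and $\ell$ is below an inverse polynomial in the dimension. We find an explicit exponent $\gamma$, determined by $\alpha$ and by bounds on the closed-loop poles of the model, with the following property. For $g<\gamma$, a constant number of gradient compensations and $\mathrm{poly}(1/\ell)$ rollouts reach the cost of the best linear gain within $\ell^g$. For $g>\gamma$ and large state dimension $n$, every algorithm needs $\ell^{-\Omega(n)}$ queries in the worst case, even to an exact differentiable simulator. When the poles are not too spread out, Lipschitz errors give $\gamma=4$, against the exponent $2$ of the model alone, and the barrier disappears exactly at $\alpha=1/2$. We also determine the exponent for errors that depend on the input.

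## 1 Introduction

A common way to control a physical system is to design a controller on an approximate model and then fine-tune it on the system itself. Qu et al. [2] formalized this practice as a linear quadratic regulator (LQR) perturbed by a small unknown nonlinearity $h$. Li and Han [1] wrote the resulting cost as a model cost plus a residual, and corrected the model gradient with occasional measurements. Their analysis assumes that the residual is $L_r$-smooth, and they propose $L_r$ as the measure of how small $h$ is.

This leaves two questions. Which modeling errors are small in this sense? And how much can fine-tuning achieve for the others? The guarantees in [2, 3] require a Lipschitz Jacobian. They exclude dead zones, saturations and the general Lipschitz uncertainties of robust control.

In this paper, we address both questions for Gaussian initial states. Suppose $h$ depends only on the state and has $C^{1,\alpha}$ size $\ell$, below an inverse polynomial in the dimension. Suppose the closed-loop modes of the model decay at rates between $a^t$ and $b^t$, and put $\theta=\log b/\log a$. Define

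$$
\gamma(\alpha,\theta)=\min\left\{\frac{4}{1-2\alpha},\ \frac{2(1-\theta)}{1-\alpha-3\theta}\right\},
$$

where a fraction with a nonpositive denominator is read as $+\infty$. We show that gradient compensation reaches suboptimality $\ell^g$ with polynomially many rollouts for every $g<\gamma$. For $g>\gamma$, any method that outputs a linear gain needs exponentially many queries in the worst case. The table lists some special cases, including input-dependent errors.

| Modeling error | Critical exponent |
|---|---|
| Lipschitz $h(x,u)$ | $2$, which the model attains without data |
| Lipschitz $h(x)$, $\theta\ge 1/5$ | $4$ |
| $h(x)$ with $\alpha<\max\{1/2,\,1-3\theta\}$ | finite |
| $h(x)$ with $\alpha\ge\max\{1/2,\,1-3\theta\}$ | $\infty$ |

Strictly above the threshold, we prove that $L_r\le\mathrm{poly}(n,p)\,\ell$ near the model-based gain, where $p$ is the input dimension. The same holds for dead zones and saturations in the state when $\theta>1/3$.

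**Related work.** Policy gradient converges globally for LQR [4], and the loss caused by a linear modeling error is quadratic in its size [5]. The closest results to ours are those of Qu et al. [2] and Han et al. [3]. They prove local strong convexity for nearly linear systems with a small Lipschitz Jacobian. They allow general bounded initial distributions, and [3] also treats a nonlinear policy class. We use the smoothness of the initial distribution to lower the required regularity, and we prove matching lower bounds. Noise injected along the trajectory is a familiar way to smooth a control objective [6], but here only the initial state is random. Exponential lower bounds are known for poorly controllable linear systems [7]. Our hard systems are fully actuated and well conditioned.

The algorithm is not new. It is the compensation scheme of [1] with each model-based phase run to completion. Related corrections appear in reinforcement learning [8], modifier adaptation [9] and optimization with a proxy loss [10].

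Several proof ideas are classical. The exponent $1/2$ arises as in Young's pairing of Hölder functions [11]. The pole condition resembles the bunching conditions of invariant manifold theory [12]. Section 4.2 uses a variation estimate in the style of Lasota and Yorke [13]. The lower bounds use hidden bumps [14] and the classical collision argument for Simon's problem [15].

## 2 Background: Nearly linear systems with quadratic cost

Consider

$$
x_{t+1}=Ax_t+Bu_t+h(x_t),\qquad x_0\sim N(0,I_n),\qquad u_t=-Kx_t\in\mathbb R^p, \tag{1}
$$

with cost $C(K)=\mathbb E\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t)$, where $Q,R\succ0$. The model $(A,B,Q,R)$ is known and stabilizable, and $h$ is unknown. Let $C^\star$ be the infimum of $C$ over all of $\mathbb R^{p\times n}$. Let $\hat C$ be the cost when $h=0$, let $\hat K$ be its minimizer, and let $r=C-\hat C$ be the *residual*.

Write $A_K=A-BK$. When $A_K$ is stable, $\hat C(K)=\operatorname{tr}P_K$ with $P_K=\sum_t(A_K^t)^\top(Q+K^\top RK)A_K^t$. If also $C(K)<\infty$, telescoping $x_t^\top P_Kx_t$ gives

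$$
r(K)=\sum_t\mathbb E\,\psi_K(x_t),\qquad \psi_K(x)=h(x)^\top P_K\big(2A_Kx+h(x)\big). \tag{2}
$$

Put $P=P_{\hat K}$ and $\Delta=K-\hat K$. For every $K$ of finite cost, telescoping $x_t^\top Px_t$ and using the Riccati equation gives

$$
C(K)=\operatorname{tr}P+\sum_t\mathbb E\Big[(\Delta x_t)^\top(R+B^\top PB)\Delta x_t+h(x_t)^\top P\big(2A_Kx_t+h(x_t)\big)\Big]. \tag{3}
$$

**Definition 1.** A *rollout* applies a chosen gain for finitely many steps from a fresh random initial state and returns only the accumulated cost. A *simulator query* returns $h$ and all of its derivatives at a chosen point.

Our upper bounds use rollouts. Our lower bounds allow simulator queries, which can reproduce any observed trajectory at one query per step.

## 3 Proposed framework

### 3.1 Measuring the model and its error

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Fix $b\in(0,1)$, $a\in[0,b]$, $\Gamma\ge1$ and $\alpha\in[0,1]$.

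**Assumption 1.** The matrices $A,B,Q^{\pm1},R^{\pm1},\hat K$ have norm at most $\Gamma$, and

$$
\Gamma^{-1}a^t|x|\le|A_{\hat K}^tx|\le\Gamma b^t|x|\qquad\text{for all }x\text{ and }t\ge1 .
$$

We set $\theta=\log b/\log a$, with $\theta=0$ if $a=0$. For a diagonalizable closed loop and suitable $\Gamma$, one may take $a$ and $b$ to be the smallest and largest pole moduli.

**Assumption 2.** The error $h$ is $\ell$-Lipschitz and $h(0)=0$. If $\alpha>0$, it is also differentiable, with $\|Dh(x)-Dh(y)\|\le\ell|x-y|^\alpha$.

The parameters $a,b,\Gamma,\alpha$ and all exponents are held fixed. Let $d=n+p\ge2$. We write $Y\lesssim Z$ or $Y=O_d(Z)$ if $|Y|\le d^{O(1)}Z$, where the power depends only on the fixed parameters. We say that *$\ell$ is small* if $0<\ell\le d^{-k_0}$ for a sufficiently large $k_0$ depending only on those parameters.

**Proposition 1.** *Fix $b<b_0<b_1<1$ and, if $a>0$, fix $a_1\in(0,a)$. There is a closed Frobenius ball $\mathcal B$ about $\hat K$, of radius $d^{-O(1)}\le1/2$, such that the following hold for small $\ell$.*

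1. *For $K\in\mathcal B$, any product of $t$ matrices of the form $A_K+H$ with $\|H\|\le\ell$ has norm at most $\Gamma b_0^t$. If $a>0$, its inverse has norm at most $\Gamma a_1^{-t}$.*
2. *On $\mathcal B$, the derivatives of $P_K$ up to order three are $O_d(1)$, and $\hat C$ is $\mu$-strongly convex with $\mu=1/\Gamma$.*
3. *The cost $C$ has a global minimizer $K^\star$. Every $K$ with $C(K)\le C^\star+\ell$ satisfies $\|K-\hat K\|_F\lesssim\sqrt\ell$, and so lies in the interior of $\mathcal B$.*

*Proof.* Suppose each factor is within $e$ of $A_{\hat K}$. Expanding the product bounds its norm by $\sum_j\binom tj\Gamma^{j+1}b^{t-j}e^j=\Gamma(b+\Gamma e)^t$. The same argument applies to the inverses. This proves part 1.

Termwise differentiation now bounds the derivatives of $P_K$. With $h=0$, the term $t=0$ of (3) gives $\hat C(K)\ge\hat C(\hat K)+\|\Delta\|_F^2/\Gamma$. Hence $\nabla^2\hat C(\hat K)\succeq2\mu I$, and part 2 follows from the bound on the third derivative.

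Since $A_Kx=Ax+Bu$, the last term of (3) is at most $O(\ell)$ times the stage cost in absolute value. Thus $C(\hat K)\le(1+O(\ell))\operatorname{tr}P$, and every $K$ satisfies

$$
(1+O(\ell))\,C(K)\ge\operatorname{tr}P+\|\Delta\|_F^2/\Gamma .
$$

So $C(K)\le C(\hat K)+\ell$ forces $\|\Delta\|_F^2\lesssim\ell$. The cost is continuous on $\mathcal B$, which gives part 3. ∎

Any difference $h(x)-h(y)$ equals $H(x-y)$ for some $H$ with $\|H\|\le\ell$. Part 1 therefore shows that $x_0\mapsto x_t$ is $\Gamma b_0^t$-Lipschitz. It also shows that uniform convergence of errors satisfying Assumption 2 implies uniform convergence of their costs on $\mathcal B$.

### 3.2 A gradient compensation algorithm

**Algorithm 1.** Choose a difference step $\rho$ and a number of compensations $N$. Start from $K_0=\hat K$. For $i=0,\dots,N-1$, perform two steps.

1. *Model-free step.* Estimate $C$ within $\ell\rho^2$ at $K_i$ and at the $np$ gains obtained by adding $\rho$ to one entry. Subtract $\hat C$ and form the forward-difference estimate $\delta_i$ of $\nabla r(K_i)$.
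2. *Model-based step.* Set $K_{i+1}=\arg\min_{K\in\mathcal B}\ \hat C(K)+\langle\delta_i,K\rangle$.

Return $K_N$. The second step is a smooth strongly convex problem and needs no access to the system.

## 4 Main result

**Theorem 1.** *Fix $g>0$ and let $\gamma=\gamma(\alpha,\theta)$.*

*(a) Suppose $g<\gamma$, Assumptions 1 and 2 hold, and $\ell$ is small. For suitable $\rho$ and $N=O(1)$, Algorithm 1 returns $K$ with $C(K)-C^\star\le\ell^g$. It uses $O(np)$ cost estimates. With probability at least $1-\ell$, these can all be obtained from $\ell^{-O(1)}$ rollouts of length $O(\log(1/\ell))$.*

*(b) Suppose $g>\gamma$ and $\Gamma\ge1/(b(1-b))$. There are constants $c,n_0>0$ such that, for $n=p\ge n_0$ and small $\ell$, some model satisfying Assumption 1 has the following property. For every randomized algorithm making at most $\ell^{-cn}$ simulator queries, there is a $C^\infty$ error satisfying Assumption 2 on which the output has $C(K)-C^\star>\ell^g$ with probability at least $3/4$.*

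*(c) If the error may be a function $h(x,u)$ satisfying Assumption 2 jointly in $(x,u)$, then (a) and (b) hold with $\gamma=2/(1-\alpha)$, for every $\theta$.*

Sections 4.1 and 4.3 prove the upper bounds. Sections 4.4 and 4.5 prove the lower bounds.

### 4.1 Regularity of the residual

Along a single trajectory, the gradient of the cost is in general no more regular than $Dh$. We show that averaging over $x_0$ can double its Hölder exponent. The gain is limited by the rate at which the distribution of $x_t$ flattens.

**Definition 2.** An exponent $\beta$ is *admissible* if one of the following holds:

- $\beta=\alpha$;
- $\alpha<\beta<1$ and $(1-\theta)\beta<\alpha+2\theta$;
- $\beta=1$ and $\alpha>\max\{1/2,\,1-3\theta\}$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $h\in C^1$, and $\beta$ is admissible. Take $a_1,b_1$ sufficiently close to $a,b$, and let $\ell$ be small. Then for $K,K'\in\mathcal B$ with $\rho=\|K'-K\|_F>0$,*

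$$
\|\nabla r(K')-\nabla r(K)\|_F\lesssim\ell\rho^\beta+\ell^2\rho^{2\alpha}.
$$

*Proof.* Primes denote quantities computed with $K'$ from the same $x_0$.

**Step 1: isolating the rough term.** Let $H_t=Dh(x_t)$ and $M_t=A_K+H_t$. Fix a direction $X$ with $\|X\|_F=1$. The derivative $y_t$ of $x_t$ along $X$ satisfies

$$
y_0=0,\qquad y_{t+1}=M_ty_t-BXx_t .
$$

Hence $|y_t|\lesssim b_1^t|x_0|$ and $|x_t'-x_t|\lesssim\rho b_1^t|x_0|$. These bounds justify differentiating (2):

$$
\langle\nabla r(K),X\rangle=\sum_t\mathbb E\big[\partial_K\psi_K(x_t)[X]+\zeta_t^\top y_t\big],\qquad
\zeta_t=2A_K^\top P_Kh(x_t)+2H_t^\top P_Kx_{t+1}. \tag{4}
$$

Replacing $K$ by $K'$ changes the first term by $O_d(\ell\rho b_1^{2t}|x_0|^2)$. Also,

$$
\zeta_t'-\zeta_t=2(H_t'-H_t)^\top P_Kx_{t+1}+O_d(\ell\rho b_1^t|x_0|).
$$

Define $\lambda_t=\sum_{s\ge t}(M_{s-1}\cdots M_t)^\top\zeta_s$, so that $|\lambda_t|\lesssim\ell b_0^t|x_0|$. Subtracting the recursions for $y_t'$ and $y_t$ gives

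$$
\sum_t\zeta_t^\top(y_t'-y_t)=\sum_t\lambda_{t+1}^\top\big[(H_t'-H_t)y_t'-B(K'-K)y_t'-BX(x_t'-x_t)\big].
$$

With $v_t=2P_Kx_{t+1}+\lambda_{t+1}$, we obtain

$$
\langle\nabla r(K')-\nabla r(K),X\rangle=\sum_tT_t+O_d(\ell\rho),\qquad T_t=\mathbb E\big[v_t^\top(H_t'-H_t)y_t'\big]. \tag{5}
$$

Since $\|H_t'-H_t\|\lesssim\ell\rho^\alpha\langle x_0\rangle$, this settles the case $\beta=\alpha$. From now on $\beta>\alpha$, which implies $a>0$.

**Step 2: weighted densities.** Put $\varpi(s)=s+\ell s^\alpha$. Say that a function $w$ of $x_0$ has *size* $S$ if, for some $j$ bounded by an absolute constant,

$$
|w(x)|\lesssim S\langle x\rangle^j,\qquad |w(x)-w(\tilde x)|\lesssim S\langle x\rangle^j\varpi(|x-\tilde x|)\quad\text{whenever }|x-\tilde x|\le1 .
$$

Sizes add under sums and multiply under products of boundedly many factors. Both $x_t$ and $h(x_t)$ have size $b_0^t$, and $H_t$ has size $1$. Changing one factor at a time shows that $M_{t-1}\cdots M_s$ has size $(1+t-s)b_0^{t-s}$. Summing the series for $y_t$ and $\lambda_t$, we find that $y_t$ and $v_t$ have size $b_1^t$, uniformly over $\mathcal B$.

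Fix any gain in $\mathcal B$ and any scalar $w$ of size $S$. The closed-loop map is a small Lipschitz perturbation of an invertible linear map, so $x_0\mapsto x_t$ is a $C^1$ diffeomorphism. Let $\pi_t$ be the density of $x_t$, and define $\pi_t^w(x_t)=w(x_0)\pi_t(x_t)$. We claim that

$$
\|\pi_t^w\|_1\lesssim S,\qquad \|\pi_t^w(\cdot+z)-\pi_t^w\|_1\lesssim S(1+t)\min\{1,\varpi(a_1^{-t}|z|)\}. \tag{6}
$$

The first bound is a Gaussian moment bound. It implies the second unless $s:=\Gamma a_1^{-t}|z|\le1$. In that case, let $x$ and $\tilde x$ be the initial states that reach $y$ and $y+z$ at time $t$. Then $|x-\tilde x|\le s$. We have

$$
\log\pi_t(y)=\mathrm{const}-\tfrac12|x|^2-\sum_{i<t}\log|\det M_i| .
$$

Each log-determinant changes by $O_d(\ell s^\alpha)$ when $x$ is replaced by $\tilde x$. So $\log\pi_t$ changes by $O_d((1+t)\langle x\rangle\varpi(s))$. Using $|e^u-e^v|\le|u-v|(e^u+e^v)$, we get

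$$
|\pi_t^w(y+z)-\pi_t^w(y)|\lesssim S(1+t)\varpi(s)\big[\langle x\rangle^{j+1}\pi_t(y)+\langle\tilde x\rangle^{j+1}\pi_t(y+z)\big].
$$

Integrating over $y$ proves (6).

**Step 3: choosing the exponents.** If $\beta<1$, put $\nu_1=\beta-\alpha$. If $\beta=1$, choose $\nu_1\in(1-\alpha,\min\{\alpha,3\theta\})$. Put $\nu_2=\min\{\nu_1,\alpha\}$ and $\beta_j=\min\{1,\alpha+\nu_j\}$.

Then $\beta_1=\beta$, $\beta_2=\min\{\beta,2\alpha\}$, and $\alpha+\nu_j\ne1$. Admissibility gives $\nu_j<\theta(2+\beta_j)$. We may therefore choose $a_1,b_1$ so that

$$
b_1^{2+\beta_j}<a_1^{\nu_j},\qquad j=1,2. \tag{7}
$$

**Step 4: pairing the Jacobian with the density.** Let $F$ be an entry of $Dh$. Let $\mathsf S_\sigma$ be convolution with $N(0,\sigma^2I)$. It is self-adjoint, and $\mathsf S_\sigma^2=\mathsf S_{\sqrt2\sigma}$. Assumption 2 and (6) give

$$
\|F-\mathsf S_\sigma F\|_\infty+\sigma\|\nabla\mathsf S_\sigma F\|_\infty\lesssim\ell\sigma^\alpha,\qquad
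\|(I-\mathsf S_\sigma)\pi_t^w\|_1\lesssim S\,\Omega_t(\sigma),
$$

where $\Omega_t(\sigma)=(1+t)\big[(a_1^{-t}\sigma)^{\nu_1}+\ell(a_1^{-t}\sigma)^{\nu_2}\big]$. Here we used $\nu_1\le1$ and $\nu_2\le\alpha$. Set

$$
\eta=\rho b_1^t,\qquad \Theta_t=(1+t)\sum_{j=1}^2\ell^ja_1^{-\nu_jt}\eta^{\beta_j}.
$$

Split $F=F^{\rm hi}+F^{\rm lo}$ with $F^{\rm hi}=(I-\mathsf S_\eta)^2F$. Moving one factor $I-\mathsf S_\eta$ onto $\pi_t^w$ yields

$$
\big|\mathbb E[wF^{\rm hi}(x_t)]\big|\lesssim S\ell\eta^\alpha\Omega_t(\eta)\le S\Theta_t. \tag{8}
$$

Let $\sigma_i=2^{i/2}\eta$, and let $L$ be the first index with $\sigma_L>1$. By telescoping,

$$
F^{\rm lo}=\mathsf S_{\sigma_0}(I-\mathsf S_{\sigma_0})F+\sum_{i<L}\mathsf S_{\sigma_i}(I-\mathsf S_{\sigma_i})F+\mathsf S_{\sigma_L}F .
$$

Differentiate, and move each $I-\mathsf S_{\sigma_i}$ onto $\pi_t^w$. The resulting sums are geometric because $\alpha+\nu_j\neq1$. Therefore

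$$
\big|\mathbb E[w\nabla F^{\rm lo}(x_t)]\big|\lesssim S\ell\Big(1+\sum_{i<L}\sigma_i^{\alpha-1}\Omega_t(\sigma_i)\Big)\lesssim S\Theta_t/\eta. \tag{9}
$$

Now $T_t$ is a sum of $n^2$ terms $\mathbb E[w(F(x_t')-F(x_t))]$, each with $w$ of size $b_1^{2t}$. For $F^{\rm hi}$, apply (8) at $K$ and at $K'$. For $F^{\rm lo}$, keep $w$ fixed and integrate along the segment from $K$ to $K'$. The velocity of $x_t$ along this segment has size $\eta$, so (9) applies with $S=b_1^{2t}\eta$. Altogether,

$$
|T_t|\lesssim b_1^{2t}\Theta_t=(1+t)\sum_{j=1}^2\ell^j\rho^{\beta_j}\big(b_1^{2+\beta_j}a_1^{-\nu_j}\big)^t .
$$

This is summable by (7). Since $\ell^2\rho^{\beta_2}\le\ell\rho^\beta+\ell^2\rho^{2\alpha}$, the theorem follows from (5). ∎

### 4.2 Dead zones and saturations

The reduction (5) also handles errors whose Jacobian jumps across hyperplanes. The next class contains dead zones and saturations in the state, and ReLU networks with one hidden layer that vanish at the origin.

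**Theorem 3.** *Suppose Assumption 1 holds. Let $h(x)=\sum_ic_i\phi_i(w_i^\top x)$ be a finite sum, with unit vectors $c_i,w_i$ and Lipschitz functions $\phi_i$ such that*

$$
\phi_i(0)=0,\qquad \sum_i\big(\|\phi_i'\|_\infty+\operatorname{TV}(\phi_i')\big)\le\ell,
$$

*where $\operatorname{TV}$ is total variation. Suppose either that $\theta>1/3$, or that $\theta>0$ and every $\phi_i$ is linear on a fixed interval $[-s_0,s_0]$ with $s_0>0$. Then, for $a_1,b_1$ sufficiently close to $a,b$ and small $\ell$, the residual is $L_r$-smooth on $\mathcal B$ with $L_r\lesssim\ell$.*

*Proof.* A bound on $L_r$ passes to uniform limits. We may thus mollify the $\phi_i$, subtract their values at zero, and halve $s_0$. Integrating along the segment from $K$ to $K'$ in (5) gives, for $j=3$,

$$
|T_t|\lesssim\rho\, b_1^{jt}\sup_{K\in\mathcal B}\mathbb E\big[\langle x_0\rangle^j\|D^2h(x_t)\|\big]. \tag{10}
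$$

In the second case, $D^2h(x_t)\ne0$ implies $1\lesssim b_1^t\langle x_0\rangle$, so (10) holds for every fixed $j\ge3$. In both cases we can take $j\theta>1$, and then $b_1^j<a_1$.

Let $w=\langle x_0\rangle^j$ and $V_t=\|\nabla\pi_t^w\|_1$. Every one-dimensional marginal of $\pi_t^w$ is bounded by $V_t$. Since $\sum_i\int|\phi_i''|\le\ell$, the expectation in (10) is at most $\ell V_t$.

Differentiate $\log\pi_t^w(x_t)=\log\pi_0^w(x_0)-\sum_{s<t}\log|\det M_s|$ with respect to $x_t$, and integrate the norm against $\pi_t^w$. Since $\|\partial x_s/\partial x_t\|\le\Gamma a_1^{s-t}$, we obtain

$$
a_1^tV_t\le D\Big(1+\ell\sum_{s<t}a_1^sV_s\Big)\qquad\text{for some }D\lesssim1 .
$$

By induction, $V_t\le D(1+D\ell)^ta_1^{-t}$. Hence $\sum_t|T_t|\lesssim\ell\rho$ for small $\ell$. ∎

### 4.3 Number of function evaluations

Suppose $r$ is differentiable, and let $e_i=\|K_i-K^\star\|_F$. Since $\nabla C(K^\star)=0$, the gain $K^\star$ minimizes $\hat C+\langle\nabla r(K^\star),\cdot\rangle$ over $\mathcal B$. Strong convexity of $\hat C$ gives

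$$
e_{i+1}\le\mu^{-1}\|\delta_i-\nabla r(K^\star)\|_F. \tag{11}
$$

Together with Theorems 2 and 3, this verifies on $\mathcal B$ the smoothness and Polyak–Łojasiewicz conditions assumed in [1].

**Corollary 1.** *Under Theorem 2 with $\beta=1$, or under Theorem 3, we have $L_r\lesssim\ell$, and $C$ is $\mu/2$-strongly convex on $\mathcal B$. Exact compensations $\delta_i=\nabla r(K_i)$ give $e_{i+1}\le(L_r/\mu)e_i$.*

Without smoothness, the contraction still holds down to a certain scale.

*Proof of Theorem 1(a).* Choose $g'\in(\max\{g,1\},\gamma)$. The supremum of $2/(1-\beta)$ over admissible $\beta$ is the second entry of $\gamma$. Hence some admissible $\beta$ satisfies

$$
2\kappa:=\min\big\{1-(1-\beta)g'/2,\ \ 2-\max\{1-2\alpha,0\}\,g'/2\big\}>0 .
$$

Take $\rho=\ell^{g'/2}$ and $N=\lceil g'/(2\kappa)\rceil$. Then

$$
\ell e^\beta+\ell^2e^{2\alpha}\le2\ell^{2\kappa}\max\{e,\rho\}\qquad\text{for }0<e\le1 .
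$$

First suppose $h\in C^1$. Theorem 2 and the accuracy of the cost estimates give $\|\delta_i-\nabla r(K_i)\|_F\lesssim\ell^{2\kappa}\rho$. By (11) and Theorem 2 again,

$$
e_{i+1}\le\ell^\kappa\max\{e_i,\rho\}
$$

for small $\ell$. Since $e_0\lesssim\sqrt\ell$, all evaluated gains remain in $\mathcal B$, and $e_N\le\rho$. Within distance $\rho$ of $K^\star$ we have $\|\nabla C\|_F\lesssim\rho$. Thus $C(K_N)-C^\star\lesssim\ell^{g'}$, which is at most $\ell^g$ for small $\ell$.

If $\alpha=0$ and $h\notin C^1$, approximate $h$ uniformly by smooth errors satisfying Assumption 2. The given estimates are accurate within $2\ell\rho^2$ for all sufficiently close approximants. The argument applies to each of them, and the bound passes to the limit.

Finally, on $\mathcal B$ the cost of a rollout has variance $O_d(1)$, and truncation at time $T$ causes a bias of $O_d(b_0^{2T})$. Chebyshev's inequality and a union bound give the stated number of rollouts. ∎

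For comparison, (4) shows that $r$ is $O_d(\ell)$-Lipschitz on $\mathcal B$. Hence the model alone gives $C(\hat K)-C^\star\le O_d(\ell)e_0-\mu e_0^2/2$, which is at most $O_d(\ell^2)$.

*Proof of the upper bound in Theorem 1(c).* Identities (2) and (3) and Proposition 1 hold with $h_t=h(x_t,u_t)$ in place of $h(x_t)$, by the same proofs. With $H_t=Dh(x_t,u_t)$, the derivatives along $X$ satisfy

$$
\dot h_t=H_t\,(y_t,\,-Ky_t-Xx_t),\qquad y_{t+1}=A_Ky_t-BXx_t+\dot h_t .
$$

We have $\|H_t'-H_t\|\lesssim\ell\rho^\alpha\langle x_0\rangle$, where $\rho=\|K'-K\|_F$. Subtracting the recursions gives $|y_t'-y_t|\lesssim\rho^\alpha b_1^t\langle x_0\rangle^2$. So $h_t$ and $\dot h_t$ are $O_d(\ell b_1^t|x_0|)$, and they change by $O_d(\ell\rho^\alpha b_1^t\langle x_0\rangle^2)$.

Every term in the derivative of (2) contains one of these two as a factor. Therefore $\|\nabla r(K')-\nabla r(K)\|_F\lesssim\ell\rho^\alpha$. The preceding proof applies with $2\kappa=1-(1-\alpha)g'/2$. ∎

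### 4.4 A lower bound from unequal decay rates

All our hard instances use the following model. For a positive diagonal matrix $\Lambda$ with entries in $[a,b]$, take

$$
A=\Lambda/b,\qquad B=I,\qquad Q=I-\Lambda^2/b,\qquad R=\tfrac{b}{1-b}I .
$$

The Riccati solution is $P=I$, with $\hat K=(1-b)A$ and $A_{\hat K}=\Lambda$. Assumption 1 holds. With $M=A_K=\Lambda-\Delta$, identity (3) becomes

$$
C(K)=n+\sum_t\mathbb E\Big[\frac{|\Delta x_t|^2}{1-b}+h(x_t)^\top\big(2Mx_t+h(x_t)\big)\Big]. \tag{12}
$$

Let $q=\lceil\ell^{-c_0}\rceil$, where $c_0\in(0,1/4)$ is a constant chosen small in terms of $g$. For small $\ell$, the integer $q$ exceeds any prescribed power of $d$, and $q^2\ell\le1$.

Each construction hides a uniformly random $k\in\{0,\dots,q-1\}^m$, where $n-2\le m\le n$. We allow $N=\lfloor q^{m/4}\rfloor$ queries, which covers the budget in Theorem 1 with $c=c_0/8$. We choose $n_0$ so that $q^{-m/4}\le\ell^g$.

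By averaging, it suffices to show that every deterministic algorithm fails with probability at least $3/4$ on the random instance. An output outside $\mathcal B$ fails by Proposition 1. To verify Assumption 2, we use the following criterion:

$$
\|Dh\|\lesssim\epsilon/\eta,\qquad \|D^2h\|\lesssim\epsilon/\eta^2,\qquad \epsilon\le\ell\eta^{1+\alpha}/q,\qquad \eta\le1. \tag{13}
$$

It is sufficient when $h(0)=0$, as one sees by treating $|x-y|\le\eta$ and $|x-y|>\eta$ separately. Below, $\mathbf e_1,\mathbf e_2$ are coordinate vectors, and $c_1>0$ depends only on $b$.

When one mode decays more slowly than the others, trajectories collapse onto a line that the gain can tilt. We hide a reward in a thin tube around one such line.

**Proposition 2.** *The conclusion of Theorem 1(b) holds if $1-\alpha-3\theta>0$ and $g>2(1-\theta)/(1-\alpha-3\theta)$.*

*Proof.* If $a=0$, replace it by a positive number small enough that both inequalities persist. Let $m=n-1$, $x=(\xi,z)\in\mathbb R\times\mathbb R^m$ and $\Lambda=\operatorname{diag}(b,aI_m)$. Let $T$ be the least integer with $a^{(1-\alpha-3\theta)T}\le\ell q^{-5}$, and set

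$$
\eta=qa^T,\qquad \epsilon=\ell a^{(1+\alpha)T},\qquad G=\epsilon b^T,\qquad v_k=3\eta b^{-T}k .
$$

Since $b=a^\theta$, the choice of $T$ gives

$$
\eta\le b^T,\qquad |v_k|^2\le 9mG/q\le1,\qquad G\ge\ell\,(a\ell q^{-5})^{(1+\alpha+\theta)/(1-\alpha-3\theta)} .
$$

The total power of $\ell$ in the last bound is $2(1-\theta)/(1-\alpha-3\theta)<g$. Hence $G\ge q\ell^g$ when $c_0$ and $\ell$ are small.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Put $\varphi(y)=1-\chi(2|y|^2)$ and

$$
h_k(\xi,z)=-\epsilon\,\chi(\xi/b^T)\,\varphi\big((z-v_k\xi)/\eta\big)\,\mathbf e_1 .
$$

These functions satisfy (13). Their supports lie in the tubes $\{\xi\ge b^T,\ |z-v_k\xi|\le\eta\}$, which are pairwise disjoint. Let $C_k$ be the corresponding cost.

*A good gain exists.* Choose $K_k$ so that $M(\xi,z)=(b\xi,\ az+(b-a)v_k\xi)$. Then $\|\Delta\|_F^2\lesssim G/q$, so $K_k\in\mathcal B$. Since $\epsilon\le b^{T+1}$, we have everywhere

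$$
h_k^\top(2Mx+h_k)\le-b\xi|h_k|\le0 .
$$

The true trajectory satisfies

$$
\xi_T\ge b^T\xi_0-\frac{\epsilon}{1-b},\qquad |z_T-v_k\xi_T|\le2a^T|x_0|+\frac{\epsilon}{1-a}.
$$

The event $\{\xi_0\ge3,\ |x_0|\le q/8\}$ has probability at least $10^{-3}$. On it, $\xi_T\ge2b^T$ and $|z_T-v_k\xi_T|\le\eta/2$, so $|h_k(x_T)|=\epsilon$. By (12), $C_k(K_k)\le n-c_1G$.

*It cannot be found.* Run the algorithm with $h=0$, and let $K$ be its output. For all but $N$ values of $k$, no query meets the support of $h_k$, so the output is again $K$.

Suppose $K\in\mathcal B$, and put $\bar x_t=M^tx_0$. Under $h_k$,

$$
x_{t+1}-\bar x_{t+1}=(M+\bar H_t)(x_t-\bar x_t)+h_k(\bar x_t)\qquad\text{with }\|\bar H_t\|\le\ell .
$$

Proposition 1 gives $|C_k(K)-\hat C(K)|\lesssim\sum_t\mathbb E\big[|x_0|\,|h_k(\bar x_t)|\big]$. Disjointness gives $\sum_k|h_k(x)|\le\ell|x|$. Therefore $\sum_k|C_k(K)-\hat C(K)|\le1$.

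As $\hat C\ge n$, all but $q^{m/2}$ values of $k$ have $C_k(K)\ge n-q^{-m/2}$. For these values, the suboptimality is at least $c_1G-q^{-m/2}>\ell^g$. The success probability is at most $(N+q^{m/2})/q^m<1/4$. ∎

*Proof of the lower bound in Theorem 1(c).* Here the tube can be placed in the input. Let $g>2/(1-\alpha)$, $\Lambda=bI$, $m=n$ and $\xi=\mathbf e_1^\top x$. Set

$$
\eta^{1-\alpha}=\ell q^{-4},\qquad G=\epsilon=\ell\eta^{1+\alpha}/q=q^3\eta^2,\qquad K_k=\hat K-3\eta\,k\,\mathbf e_1^\top,
$$

$$
h_k(x,u)=-\epsilon\,\chi(\xi)\,\varphi\big((u+K_kx)/\eta\big)\,\mathbf e_1 .
$$

Again (13) holds, the supports are disjoint, $\|K_k-\hat K\|_F^2\lesssim G/q$, and $G\ge q\ell^g$ for small $c_0$. Under $K_k$, the error equals $-\epsilon\chi(\xi)\mathbf e_1$. Its terms in (12) are all nonpositive, and the term $t=0$ gives $C_k(K_k)\le n-c_1G$. The second half of the preceding proof applies with $h_k(\bar x_t,-K\bar x_t)$. ∎

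### 4.5 A lower bound from resonance

The second obstruction is present even when all poles coincide. A ripple of amplitude $\epsilon$ and wavelength $\eta$ displaces the state. One step later, a second ripple of slope $\epsilon/\eta$ turns this displacement into a cost change of order $\epsilon^2/\eta$. These changes add up only if the gain aligns the two ripples, and we hide the alignment with random signs.

**Proposition 3.** *The conclusion of Theorem 1(b) holds if $\alpha<1/2$ and $g>4/(1-2\alpha)$.*

*Proof.* **Step 1: the instance.** Let $\Lambda=bI$, $m=n-2$ and $x=(\xi,\tau,z)\in\mathbb R\times\mathbb R\times\mathbb R^m$. Choose $a_1<b<b_0$ with $b_0^2\le a_1$. Shrink $\mathcal B$ so that the singular values of $M$ lie in $[a_1,b_0]$. Set

$$
\eta^{1-2\alpha}=\ell^2q^{-7},\qquad \epsilon=\ell\eta^{1+\alpha}/q,\qquad G=\frac{\epsilon^2}{\eta q^2}=q^3\eta^2 .
$$

Then $\eta\le q^{-7}$, and $G\ge q\ell^g$ for small $c_0$.

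We use two smooth cutoffs with values in $[0,1]$:

- $\phi$ has compact support in $(0,1)^m$ and equals $1$ on $[\frac1{4m},1-\frac1{4m}]^m$. Its first two derivatives are $O_d(1)$.
- $\chi_0$ has compact support in $(1,1+q^{-2})$ and equals $1$ on the middle third. Its $i$-th derivative is $O(q^{2i})$.

For $j\in\mathbb Z^m$, define the *bumps*

$$
W_j=\epsilon\,\chi_0(\xi)\,\phi\Big(\frac z\eta-j\Big)\cos\Big(\frac\tau\eta\Big)\mathbf e_2,\qquad
U_j=-\epsilon\,\chi_0\Big(\frac\xi b\Big)\phi\Big(\frac z{b\eta}-j\Big)\sin\Big(\frac\tau{b\eta}\Big)\mathbf e_1 .
$$

Since $b(1+q^{-2})<1$, their supports are disjoint. With uniform signs $\sigma_j$, independent of each other and of $k$, let

$$
h=\sum_{j\in\mathbb Z^m}\sigma_j\,(W_j+U_{j+k}).
$$

This function is smooth and satisfies (13). We call $W_j$ and $U_{j+k}$ *partners*.

**Step 2: expansion of the cost.** Fix $K\in\mathcal B$. Put $\bar x_t=M^tx_0$ and $\bar y_t=\sum_{s<t}M^{t-1-s}h(\bar x_s)$. Then $|x_t-\bar x_t|\lesssim\epsilon$ and $|x_t-\bar x_t-\bar y_t|\lesssim\epsilon^2/\eta$. Hence

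$$
h(x_t)=h(\bar x_t)+Dh(\bar x_t)\bar y_t+O_d(\epsilon^3/\eta^2).
$$

Moreover $|h(x)|\le\epsilon|x|/b$, because $h$ vanishes for $|x|<b$. Replacing $2Mx_t+h(x_t)$ by $2\bar x_{t+1}$ in (12) therefore costs $O_d(\epsilon^2)$ in total. Both $\epsilon^2=G\eta q^2$ and $\epsilon^3/\eta^2=Gq\ell\eta^\alpha$ are at most $G/q$. Thus

$$
C(K)=n+\sum_t\frac{\mathbb E|\Delta x_t|^2}{1-b}+J(K)+O_d(G/q), \tag{14}
$$

where $J(K)=2\sum_t\mathbb E\,\bar x_{t+1}^\top\big(h(\bar x_t)+Dh(\bar x_t)\bar y_t\big)$. All expectations here are over $x_0$ only.

Enumerate the bumps as $f_i$, and write $h=\sum_i\varsigma_if_i$. Then $J=\sum_iJ_i\varsigma_i+\sum_{i,i'}J_{ii'}\varsigma_i\varsigma_{i'}$, with

$$
J_i=2\sum_t\mathbb E\,\bar x_{t+1}^\top f_i(\bar x_t),\qquad
J_{ii'}=2\sum_{s<t}\mathbb E\,\bar x_{t+1}^\top Df_i(\bar x_t)M^{t-1-s}f_{i'}(\bar x_s).
$$

These coefficients depend on $K$, but not on $k$ or the signs. By disjointness, their absolute values sum to $O_d(\epsilon)\le1$.

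Let $D_k(K)$ be the sum of $J_{ii'}$ over ordered pairs of partners. Two bumps are partners for at most one $k$, so

$$
\sum_k|D_k(K)|\le1. \tag{15}
$$

**Step 3: only partners contribute.** Consider the event that $\bar x_t$ lies in a given support, or the event that $\bar x_s$ and $\bar x_t$ lie in a common support, where $s<t$. The first confines the $z$-component of $\bar x_t$ to a cube of side $2\eta$. The second does the same for $(I-M^{t-s})\bar x_s$. Both Gaussian vectors have covariance at least $(1-b_0)^2a_1^{2t}I$. So either event has probability at most $\big(\eta a_1^{-t}/(1-b_0)\big)^m$.

Either event also requires $|\bar x_t|\ge b$. Since $\mathbb E|x_0|^{2m}\le(3n)^m$, its probability is at most $(3nb_0^{2t}/b^2)^m$ as well. Because $b_0^2\le a_1$, the geometric mean of the two bounds is at most $(O_d(\eta))^{m/2}\le q^{-3m}$. Cauchy–Schwarz and summation over times now give

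$$
|J_i|+\sum_{i'}\big(|J_{ii'}|+|J_{i'i}|\big)\le q^{-m}\ \text{ for every }i,\qquad \sum_i|J_{ii}|\le q^{-m}.
$$

Fix $K$ and $k$, and condition on the values of any $N$ or fewer specified signs. Apart from the diagonal terms, $J-D_k$ is a multilinear polynomial in the $\sigma_j$ with no constant term. The terms containing a conditioned sign total at most $2Nq^{-m}$ in absolute value.

The rest has mean zero. Its coefficients have absolute sum at most $1$, and each is at most $2q^{-m}$ in absolute value. Its variance is therefore at most $2q^{-m}$. By Chebyshev's inequality,

$$
|J(K)-D_k(K)|\le q^{-m/4}\quad\text{with conditional probability at least }0.99. \tag{16}
$$

**Step 4: a good gain exists.** Choose $K_k$ so that $M(\xi,\tau,z)=b(\xi,\tau,z+\eta k\xi)$. Then $\|\Delta\|_F^2\le mG/q$, so $K_k\in\mathcal B$.

Write $\bar x_s=(\xi_s,\tau_s,z_s)$, so that $\xi_s=b^s\xi_0$. This trajectory can meet a pair of partners only by meeting $W_j$ at some time $s$ and $U_{j+k}$ at time $s+1$. Therefore

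$$
D_k(K_k)=-\frac{2b\epsilon^2}{\eta}\sum_s\mathbb E\Big[\xi_s\chi_0(\xi_s)^2\cos^2\Big(\frac{\tau_s}\eta\Big)\sum_j\phi\Big(\frac{z_s}\eta-j\Big)\phi\Big(\frac{z_s}\eta-j+(\xi_s-1)k\Big)\Big].
$$

Every expectation is nonnegative, and we keep only $s=0$. Where $\chi_0(\xi_0)\ne0$, the vector $(\xi_0-1)k$ lies in $[0,\frac1{4m}]^m$. The inner sum then equals $1$ if all fractional parts of $z_0/\eta$ lie in $[\frac1{4m},1-\frac1{2m}]$. By unimodality, each fractional part has density at most $1+\eta\le1.1$. A union bound shows that this event has probability at least $1/6$.

Also $\mathbb E\cos^2(\tau_0/\eta)\ge1/2$ and $\mathbb P(\chi_0(\xi_0)=1)\ge q^{-2}/60$. Independence gives $D_k(K_k)\le-c_1G$. By (14) and (16), with probability at least $0.99$,

$$
C^\star\le n-c_1G+O_d(G/q). \tag{17}
$$

**Step 5: it cannot be found.** A query can be answered by revealing the sign of at most one bump. After padding, the algorithm is a binary tree of depth $N$ that examines distinct bumps along each path.

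Fix a leaf, with output $K$. Call $k$ *typical* for this leaf if no two examined bumps are partners and, in case $K\in\mathcal B$, if also $|D_k(K)|\le q^{-m/2}$. By (15), at most $N^2+q^{m/2}\le2q^{m/2}$ values are not typical.

For a typical $k$, the leaf is reached with conditional probability exactly $2^{-N}$. Summing over the $2^N$ leaves, the true $k$ is typical for the leaf reached with probability at least $1-2q^{-m/2}$.

Conditioning on a leaf and a typical $k$ fixes $N$ signs and leaves the others independent and uniform. So (16) applies to the output. With (14), it shows that with probability at least $0.98$, either $K\notin\mathcal B$ or $C(K)\ge n-O_d(G/q)$. If (17) also holds, the latter case gives suboptimality at least $c_1G/2>\ell^g$. The algorithm therefore fails with probability at least $0.97$. ∎

If $g>\gamma$, then Proposition 2 or Proposition 3 applies. This completes the proof of Theorem 1.

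## 5 Conclusion

For nearly linear systems with Gaussian initial states, we have identified the accuracy exponent that separates polynomial from exponential query complexity for learning a linear gain. Gradient compensation attains every smaller exponent from rollout costs alone. An exact differentiable simulator does not allow a larger one. For state-dependent errors, the exponent is set by two effects: resonance between oscillations of the error, and the collapse of trajectories onto slow modes.

The lower bounds are worst-case over the models allowed by Assumption 1, and they concern algorithms that output linear gains. We have not treated the endpoint $g=\gamma$ or optimized the polynomial factors in the dimension.
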